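# A SHORT PROOF OF A CORRECTED EXACTNESS THEOREM FOR CONCOURSES OF FLIGHTS IN A BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

## Introduction

Our purpose is to simplify the proof of the main theorem of Susłowska [6, Theorem 7.1]. It asserts that the Hilbert integral of an autonomous Bolza problem is exact as soon as a concourse of flights exists. The theory is due to Young [7], [8] and was carried over to the generalized Bolza problem by Nowakowski [3]. The proof in [6] passes through eight lemmas, uses a measurable selection theorem and approximate continuity, and refers to Theorem (29.1) of [8] for the last step. Here two lemmas suffice, and the last step is included. The simplification comes from one estimate, Lemma 5.1. It gives the derivative of the cost along a curve at every point where the curve is differentiable, for all conjugate vectors at once. No selection has to be constructed, and relative exactness is not needed.

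The theorem also requires a correction: read literally it is false, as two examples in section 8 show. Two conditions are missing. One is a transversality identity (T), which is used in [6] but does not follow from the hypotheses made there. The other, (F), is the continuity of the cost along fragments, ends included. Under hypotheses H1–H6 of [6], with the conventions made explicit in sections 2, 5 and 6, we prove that exactness holds **if and only if** (T) and (F) hold. The conclusion of [6] is thus obtained in every case in which it is true.

Lemma 4.1 is the classical first variation formula (see Cartan [1], or the shadow price lemma in [5]), and its computation is that of [6, Lemma 4.5]. The induction along a chain and the addition and subtraction of curves are Young's ideas. Continuity conditions on the cost also occur in the sufficiency theory of Piccoli and Sussmann [4]. Our counterexamples concern only the statement in [6].

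## 1. Preliminary notes and assumptions

The problem is to minimize $l(x(1))+\int_0^1 f^0(x,u)\,dt$ subject to $\dot x=f(x,u)$, $u(t)\in U(t)\subset\mathbb R^r$ and $x(0)=x_0\in\mathbb R^n$. The functions $f,f^0$ are Lipschitz in $x$ and Borel in $u$, the graph of $U$ is measurable, and $l$ is lower semicontinuous. Put $H(x,y,u)=yf(x,u)-f^0(x,u)$. The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian. At a point of strict differentiability it reduces to the derivative [2].

DEFINITION 1.1. A *line of flight* is a solution $(x(t),u(t))$ of the control system on an interval $[t_0,1]\subset[0,1]$, of finite cost, for which an absolutely continuous function $y(t)$ satisfies

$$-\dot y\in y\,\partial_xf(x,u)-\partial_xf^0(x,u)\quad\text{a.e.},\tag{1.1}$$

$$H(x,y,u)=\sup_{w\in U(t)}H(x,y,w)=0\quad\text{a.e.},\tag{1.2}$$

$$-y(1)\in\partial l(x(1)).\tag{1.3}$$

The triple $(x,y,u)$ is then a *canonical line of flight*.

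As in [6], the lines considered are synchronized. That is, on the set $D$ which they cover there is a function $J$ such that, along each of them,

$$J(x(t))=l(x(1))+\int_t^1f^0(x,u)\,d\tau,\qquad t_0\le t\le1.\tag{1.4}$$

We write $\tilde D$ for the set of pairs $(x,y)$ lying on the canonical lines, and $Y(x)=\{y:(x,y)\in\tilde D\}$.

## 2. Spray of flights

Let $G\subset\mathbb R^m$ be open and let $0\le t^-(\sigma)<t^+(\sigma)\le1$ on $G$, with $t^+$ of class $C^1$. The conditions $t=t^-(\sigma)$, $t^-(\sigma)<t<t^+(\sigma)$ and $t=t^+(\sigma)$ define sets $S^-,S,S^+$ of pairs $(t,\sigma)$, whose union is $|S|$.

Let $\tilde G$ be a set of pairs $(\sigma,\beta)$ with *standard projection* $G$. This means that $\tilde G$ projects onto $G$, and that a curve $\sigma(\lambda)$ in $G$ has, for small $\lambda\ge0$, a continuous lift $(\sigma(\lambda),\beta(\lambda))$ starting at any prescribed point of $\tilde G$ over $\sigma(0)$. The triples $(t,\sigma,\beta)$ with $(\sigma,\beta)\in\tilde G$ form the corresponding sets $S^{*-},S^*,S^{*+},|S^*|$.

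Consider a family of arcs of canonical lines of flight

$$x(t,\sigma),\quad y(t,\sigma,\beta),\quad u(t,\sigma),\qquad(t,\sigma,\beta)\in|S^*|.$$

Let $E^-,E,E^+$ be the images of $S^-,S,S^+$ under $x$, and $E^{*-},E^*,E^{*+}$ the images of $S^{*-},S^*,S^{*+}$ under $(x,y)$. For $\varphi=f,f^0$ put $\tilde\varphi(t,\sigma)=\varphi(x(t,\sigma),u(t,\sigma))$.

DEFINITION 2.1. The family is a *spray of flights* if it has the following properties.

**H1.** For $\varphi=f,f^0$, the functions $\tilde\varphi$ and $\tilde\varphi_\sigma$ are continuous on $|S|$. For $(t,\sigma)\in S$ and $\xi=x(t,\sigma)$, the function $\varphi(\cdot,u(t,\sigma))$ is strictly differentiable at $\xi$, and

$$\tilde\varphi_\sigma=\varphi_xx_\sigma+\frac{\partial}{\partial\sigma'}\varphi(\xi,u(t,\sigma'))\Big|_{\sigma'=\sigma},$$

where the last derivative is assumed to exist.

**H2.** The function $y$ is continuous on $|S^*|$.

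**H3.** On $|S|$, the function $x$ is of class $C^1$ and $u$ is Borel.

**H4.** Let $P$ be $S$ or $S^-$, let $p\in P$, and let $v(s)$ be the arc length description of a nonconstant rectifiable curve in $x(P)$ with $v(0)=x(p)$. Then there are a Lipschitz curve $\Gamma:[0,\lambda_1]\to P$ with $\Gamma(0)=p$, and a continuous nondecreasing function $s(\lambda)$ vanishing only at $0$, such that $x(\Gamma(\lambda))=v(s(\lambda))$.

We have written H4 in the form in which it is used in [6, (4.13)]. We take $S$ to be open, as the derivatives in H1 presuppose. Smoothness on $|S|$ has its usual meaning of extendability to a neighbourhood.

## 3. The Hilbert integral

A rectifiable curve in $D$ is *bounded* if $J$ is bounded on it. Let $K$ be the class of these curves. Unless stated otherwise, $C\in K$ is described by arc length, as $v(s)$, $0\le s\le b$. A *selection* is any function $y(x)\in Y(x)$, and its *Hilbert integral* along $C$ is $\int_0^by(v(s))v'(s)\,ds$.

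DEFINITION 3.1. A curve $C\in K$ is a *curve of univalence* if, for almost every $s$, the number $\eta v'(s)$ is the same for all $\eta\in Y(v(s))$. We denote this number by $h_C(s)$.

For such a curve, every selection has the integrand $h_C$ almost everywhere.

DEFINITION 3.2. The set $D$ is *exact* if every $C\in K$ is a curve of univalence, $h_C$ is integrable, and the number

$$\delta(C)=\int_0^bh_C(s)\,ds+J(v(b))-J(v(0))$$

is zero.

## 4. An auxiliary lemma

For a given spray put

$$x^+(\sigma)=x(t^+(\sigma),\sigma),\qquad y^+(\sigma,\beta)=y(t^+(\sigma),\sigma,\beta),\qquad R(t,\sigma)=\int_t^{t^+(\sigma)}\tilde f^0(\tau,\sigma)\,d\tau.$$

The functions $x^+$ and $R$ are of class $C^1$, and (1.4) gives

$$J(x(t,\sigma))=J(x^+(\sigma))+R(t,\sigma)\quad\text{on }|S|.\tag{4.1}$$

LEMMA 4.1. *At each point of $|S^*|$ we have, as linear forms in $(dt,d\sigma)$,*

$$dR=y^+\,dx^+-y\,dx.$$

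Proof. The equalities $x_t=\tilde f$ and $yx_t=\tilde f^0$ hold almost everywhere on each arc, hence everywhere by continuity. Differentiating the integral form of the first with respect to $\sigma$, we get $(x_\sigma)_t=\tilde f_\sigma$.

Fix $(\sigma,\beta)$. By (1.2), for almost every $t$ the function $\sigma'\mapsto H(x(t,\sigma),y(t,\sigma,\beta),u(t,\sigma'))$ has a maximum at $\sigma$, so its derivative vanishes there. Hence H1 and (1.1) give

$$y\tilde f_\sigma-\tilde f^0_\sigma=(yf_x-f^0_x)x_\sigma=-y_tx_\sigma.$$

Thus the absolutely continuous function $t\mapsto yx_\sigma$ has derivative $\tilde f^0_\sigma$. By the Leibniz rule,

$$dR=(yx_t)\big|_{t^+}\,dt^+-yx_t\,dt+\big((yx_\sigma)\big|_{t^+}-yx_\sigma\big)\,d\sigma=y^+dx^+-y\,dx.\qquad\blacksquare$$

## 5. Chain of flights

DEFINITION 5.1. A *chain of flights* is a finite or infinite sequence of sprays $Z_1,Z_2,\ldots$ with $E_{i+1}^{*+}\subset E_i^{*-}$, whose first spray has $t^+\equiv1$ and satisfies

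**H5.** The function $l^+(\sigma)=l(x(1,\sigma))$ is of class $C^1$.

The sets $M=E_i$ and $M=E_i^-$ are the *constituent sets* of the chain. Their *canonical sets* are $M^*=E_i^*$ and $M^*=E_i^{*-}$, respectively.

These are the distinguishable chains of [6], the ones to which H5 and Lemma 5.1 of that paper refer. The proof of that lemma uses the following condition.

**(T)** On the first spray, $l^+_\sigma(\sigma)+y(1,\sigma,\beta)x_\sigma(1,\sigma)=0$ for all $(\sigma,\beta)\in\tilde G$.

LEMMA 5.1. *Let $M$ be a constituent set of a chain satisfying* (T), *and let $c$ be a Lipschitz map of a compact interval into $M$. If $(c(s_0),\eta)\in M^*$ and $\varepsilon>0$, then $J\circ c+\eta c$ is $\varepsilon$-Lipschitz near $s_0$. Consequently $J\circ c$ is Lipschitz, and*

$$(J\circ c)'(s)=-\eta c'(s)\quad\text{whenever $c'(s)$ exists and }(c(s),\eta)\in M^*.\tag{5.1}$$

Proof. Every point of $M$ lies under a point of $M^*$, so the consequences follow by compactness and by letting $\varepsilon\to0$. We prove the first assertion by induction on the index $i$ of the spray to which $M$ belongs.

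A nonconstant $c$ is its arc length description $v$ composed with a Lipschitz function, so we may take $c=v$. As the curve can be reversed, it is enough to treat a right neighbourhood of $s_0=0$.

Choose a point of $S_i^*$ or $S_i^{*-}$, as appropriate, at which $(x,y)=(v(0),\eta)$. Starting there, H4 and the standard projection give a Lipschitz curve $\Gamma(\lambda)=(t(\lambda),\sigma(\lambda))$ and a continuous function $\beta(\lambda)$ on some interval $[0,\lambda_1]$. Regard $x,y,x^+,y^+,R$ as functions of $\lambda$. Then $x=v(s(\lambda))$, and $y$ is continuous with initial value $\eta$.

The function $J(x^+)$ is Lipschitz in $\lambda$, with derivative $-y^+(x^+)'$ almost everywhere. For $i=1$ this follows from H5 and (T), since $J(x^+)=l^+$. For $i>1$ it is the induction hypothesis for the Lipschitz curve $x^+$, since $(x^+,y^+)\in E_{i-1}^{*-}$.

By (4.1) and Lemma 4.1, $J(x)$ is therefore Lipschitz in $\lambda$, with derivative $-yx'$ almost everywhere. For $0\le\mu\le\nu\le\lambda_1$ we obtain

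$$\Big|\big[J(x)+\eta x\big]_\mu^\nu\Big|=\Big|\int_\mu^\nu(\eta-y)x'\,d\lambda\Big|\le\max_{[0,\lambda_1]}|\eta-y|\cdot\big(s(\nu)-s(\mu)\big),$$

because $\int_\mu^\nu|x'|\,d\lambda$ is the length of the arc traced. For small $\lambda_1>0$ the maximum is at most $\varepsilon$, and $s(\lambda)$ still covers a right neighbourhood of $0$. ∎

## 6. Concourse of flights

Let $D$ be split into at most countably many disjoint sets $D_j$.

DEFINITION 6.1. A *fragment* is a curve of $K$ such that $v((0,b))$ lies in a single $D_j$.

DEFINITION 6.2. *Fusion* joins two curves end to end. *Embellishment* inserts into a curve, one after another, at most countably many closed curves. *Trimming* deletes closed curves in the same way. All curves involved are required to belong to $K$.

Let $K_1$ be the smallest class which contains the fragments and is closed under fusion and under embellishment by its own closed curves. Let $K_2$ consist of the curves obtained from members of $K_1$ by trimming members of $K_1$. (A wider reading of trimming is treated in conclusion 4.) The decomposition is *repairable* if $K_2=K$.

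In each operation one curve $C$ is *composed of* the others, $C_k$, with descriptions $v_k$ on $[0,b_k]$. The precise meaning, also for countably many curves, is as follows. Up to a null set, $[0,b]$ is a disjoint union of Borel sets $I_k$ of measure $b_k$, and

$$v=v_k\circ\pi_k\ \text{ on }I_k,\qquad\text{where }\pi_k(s)=\operatorname{meas}(I_k\cap[0,s]).$$

Modulo null sets, $\pi_k$ is a measure-preserving bijection of $I_k$ onto $[0,b_k]$, and $\pi_k'=1$ on $I_k$. Hence

$$(v,v')=(v_k,v_k')\circ\pi_k\quad\text{a.e. on }I_k.\tag{6.1}$$

Embellishment and trimming leave the ends of a curve unchanged.

DEFINITION 6.3. A *concourse of flights* is an at most countable system of chains, together with a repairable decomposition of $D$, such that every constituent set is a union of sets $D_j$, and $\tilde D$ is the union of the canonical sets $M^*$.

This asks slightly less than [6], where the $D_j$ are the constituent sets themselves and the decomposition of $\tilde D$ must also be repairable.

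## 7. The condition for exactness

The last hypothesis of [6] is

**H6.** For each $C\in K$ there is a selection for which $y(v(s))v'(s)$ is bounded above by an integrable function of $s$.

Our second condition is

**(F)** For every fragment, $J\circ v$ is continuous at $0$ and at $b$.

THEOREM 7.1 (main theorem). *Let a concourse of flights be given, so that* H1–H5 *hold, and assume* H6. *Then $D$ is exact if and only if all chains of the concourse satisfy* (T), *and* (F) *holds.*

Proof. *Sufficiency.* Call $C\in K$ *tame* if it is a curve of univalence and $h_C$ is measurable. Then $h_C$ is integrable, since H6 for $C$ and for its reverse bounds $h_C$ from above and from below. We must show that every $C\in K$ is tame and has $\delta(C)=0$.

Let $C$ be a fragment with interior in $D_j$. Take any $s\in(0,b)$ and any $\eta\in Y(v(s))$. The pair $(v(s),\eta)$ belongs to some $M^*$. The set $M$ meets $D_j$, and hence contains it. By Lemma 5.1, $J\circ v$ is locally Lipschitz on $(0,b)$, and

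$$\eta v'(s)=-(J\circ v)'(s)\quad\text{if $v'(s)$ exists.}$$

The right-hand side is measurable and does not involve $\eta$, so $C$ is tame. Integrating over $[a,b-a]$ and letting $a\to0$, we get $\delta(C)=0$ from (F).

Now let $C$ be composed of curves $C_k$ as in one of the three operations. By (6.1), $C$ is tame if and only if all the $C_k$ are, and then the integral of $h_C$ is the sum of the integrals of the $h_{C_k}$. The increments of $J$ add up as well: they telescope in a fusion, and they vanish for closed curves. Therefore

$$\delta(C)=\sum_k\delta(C_k).\tag{7.1}$$

So each operation, applied to tame curves with $\delta=0$, produces a tame curve with $\delta=0$. This property thus passes from the fragments to $K_1$, and then to $K_2=K$.

*Necessity.* If $D$ is exact, then $J(v(s))=J(v(0))-\int_0^sh_C$ along every $C\in K$, which gives (F).

For (T), take a point $(\sigma_0,\beta_0)$ of the set $\tilde G$ of a first spray, a short segment $\sigma(\lambda)=\sigma_0+\lambda e$, and a continuous lift $\beta(\lambda)$ starting at $\beta_0$. The $C^1$ curve $x(1,\sigma(\lambda))$ is bounded, since $J=l^+$ on it. Exactness and a change of variable give

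$$l^+(\sigma(\lambda))-l^+(\sigma_0)=-\int_0^\lambda y(1,\sigma(\mu),\beta(\mu))\,x_\sigma(1,\sigma(\mu))\,e\,d\mu.$$

The integrand is continuous and $e$ is arbitrary, so differentiation at $\lambda=0$ yields (T). ∎

COROLLARY. *Let a concourse of flights be given, assume* H6, *and let $l$ be convex or of class $C^1$. If $J$ is continuous on $D$, or if each fragment lies with its ends in one constituent set, then $D$ is exact.*

Proof. Fix $(\sigma,\beta)$ in a first spray and put $\eta=y(1,\sigma,\beta)$. By (1.3) and the assumption on $l$,

$$l^+(\sigma')+\eta x(1,\sigma')\ge l^+(\sigma)+\eta x(1,\sigma)-o(|\sigma'-\sigma|).$$

The left-hand side is differentiable in $\sigma'$, so its derivative at $\sigma$ is zero. This is (T). Condition (F) is evident in the first case and follows from Lemma 5.1 in the second. ∎

## 8. Conclusions

**1.** Neither (T) nor (F) follows from the hypotheses of [6]. For both examples take $n=2$, $x=(p,q)$, $U(t)=\{0\}$, $f=0$ and $f^0=0$. Let $l$ be locally bounded, zero on the axis $L=\{q=0\}$ and smooth off $L$. Suppose that $\partial l$ is the same nonempty closed convex set $Q$ at all points of $L$. Canonical lines of flight are then constant, and $D=\mathbb R^2$, $J=l$, $Y=-\partial l$.

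Take three chains of one spray each, with $t^-=0$ and $t^+=1$. Two are given by $x=\sigma$, $y=-\nabla l(\sigma)$, where $\sigma$ ranges over one of the open half-planes bounded by $L$. The third is $x=(\sigma,0)$, $y=-\beta$, with $\tilde G=\mathbb R\times Q$. Hypotheses H1–H5 are immediate. The constituent sets are the two half-planes and $L$.

This decomposition is repairable. A curve missing $L$ is a fragment. For any other curve we may, after splitting off an initial and a final fragment, suppose that both ends are on $L$. Replace each excursion $e_k$ from $L$ by its chord $c_k$, which gives a fragment in $L$. Insert the closed curve $e_kc_k^{-1}$ at the start of each $c_k$, and then trim the closed curves $c_k^{-1}c_k$. This recovers the given curve, and no length is more than tripled. The two end fragments can be fused on before the trimming.

The same argument works in $\tilde D$, with the closed convex set $L\times(-Q)$ in place of $L$. So we have a concourse in the full sense of [6].

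**2.** Let $l=0$ for $q\le0$ and $l=1$ for $q>0$. This function is lower semicontinuous, and the normal cone to its epigraph gives $Q=\{0\}\times[0,\infty)$. Condition (T) holds, and H6 holds with the selection $y=0$. Along the segment from $(0,0)$ to $(0,1)$ the Hilbert integral is $0$, while $J$ increases by $1$. Thus $D$ is not exact, and (F) cannot be omitted.

**3.** Let $\psi$ be smooth, with support in $(1,2)$ and maximum $1$, and put

$$l(p,q)=\sum_{k\ge1}2^{-k}\psi(2^kq)\sin(2^kp).$$

The terms have disjoint supports and uniformly bounded gradients, so $l$ is Lipschitz. Hence $\partial l$ is the convex hull of the limits of $\nabla l$ taken off the null set $L$ [2, Theorem 2.5.1]. At every point of $L$ these limits form the same set

$$\{(\psi(a)\cos\theta,\ \psi'(a)\sin\theta):1\le a\le2,\ \theta\in\mathbb R\},$$

so $Q$ contains $(1,0)$ and $(-1,0)$. Here (F) holds because $J$ is continuous, and H6 holds because $Y$ is bounded. But no segment of $L$ is a curve of univalence. Thus $D$ is not exact, and (T) cannot be omitted.

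**4.** One may read [6] as allowing arbitrary closed curves to be trimmed from a member of $K_1$. Theorem 7.1 then remains true, provided (F) is required of all curves of $K$. The proof of necessity is unchanged.

For sufficiency, each deleted curve is a finite fusion of arcs of a member of $K_1$. By (7.1), it is therefore enough to check that $\delta$ vanishes on all arcs of members of $K_1$. This property holds for fragments and survives fusion, hence also finitely many insertions. In a countable embellishment, consider an arc whose ends are already present after $k$ insertions. It is an arc of the $k$-th curve embellished by some of the later closed curves, so it has $\delta=0$. Such ends are dense in the parameter interval, and $\delta$ depends continuously on the ends by the strengthened (F). Hence $\delta$ vanishes on all arcs.

## References

[1] É. Cartan, *Leçons sur les invariants intégraux*, Hermann, Paris, 1922.

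[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] A. Nowakowski, *Field theories in the modern calculus of variations*, Trans. Amer. Math. Soc. 309 (1988), 725–752.

[4] B. Piccoli, H. J. Sussmann, *Regular synthesis and sufficiency conditions for optimality*, SIAM J. Control Optim. 39 (2000), 359–410.

[5] H. Schättler, U. Ledzewicz, *Geometric Optimal Control: Theory, Methods and Examples*, Springer, New York, 2012.

[6] E. Susłowska, *The Weierstrass-type condition for a minimum in a Bolza optimal control problem*, Demonstratio Math. 30, No 3 (1997).

[7] L. C. Young, *Remarks on optimal control I: The standard sufficiency theory for the least time problem*, MRC Technical Summary Report, University of Wisconsin, Madison, 1966.

[8] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
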